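# Least Dimension of Linear Regression Equations for State Reconstruction of Uncertain Linear Systems with Unknown Harmonic Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least number of unknown parameters in a linear regression equation is studied for single-input single-output plants of order $n$ with $n_\theta$ identifiable physical parameters. The perturbation has full relative degree and consists of $q$ sinusoids of unknown frequencies. The classical parametrization spends four parameters on each frequency. For nontrivial regressions generated by linear filters, three results are proved. (*i*) If the frequencies vary independently, every exact regression has at least $n_\theta+2q$ parameters, even with time-varying filters. A new regression based on time reflection attains this bound when all transfer function coefficients are unknown. (*ii*) For such fully unknown plants with $m$ zeros, the minimum over exponentially stable time-invariant filters is exactly $n_\theta+3q+\min\{q,m\}$, even if only a common scale of the frequencies is unknown. (*iii*) For a general physical parametrization and independent frequencies, the time-invariant minimum is $2q+O(n)$ if the possible frequency responses lie on a circle or line at each frequency, and $3q+O(n)$ otherwise. In particular, the five-parameter regression that Glushchenko and Lastochkin found for their example is optimal.

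## I. Introduction

Most adaptive observers [1], [2] begin by filtering the input and output to obtain a linear regression equation (LRE). Its dimension $N$ governs the rest of the design. The regressor must be exciting in $N$ directions, and dynamic regressor extension and mixing [3] operates on an $N\times N$ matrix. When the plant is perturbed by sinusoids of unknown frequencies, two kinds of techniques are in use.

Techniques of the first kind [4], [5] leave the perturbation in the equation and remove its effect asymptotically, under averaging or spectral separation conditions. Techniques of the second kind [6], [7], [8] absorb the exosystem into the model. The LRE then holds up to filter transients, but it is overparameterized. A sum of $q$ sinusoids alone needs only $q$ parameters [9]. With an unknown plant, each frequency raises the model order by two and adds four parameters.

This difficulty is explicit in the physical state observer of Glushchenko and Lastochkin [8]. Their regressor, taken from [7], has $3n+2n^2$ entries, and they observe that it may be impossible to excite. Their Hypothesis 1 therefore postulates a reduction of its dimension. In an example they reach five parameters with the help of simulations. Redundancy within a given filter bank has since been analyzed in [10]. To my knowledge, no lower bound over all choices of filters has been available.

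This paper determines how far the dimension can be reduced. It gives two new LREs, with three and two parameters per frequency, and matching lower bounds. The tools are classical. The filters are modulating functions [11], multiplication by the mirrored numerator is used in PID synthesis [12], and symmetrized samples are familiar from Prony-type methods. The lower bounds adapt the polarization argument for secant varieties [13] and the degeneration to initial monomials [14, Ch. 15].

**Notation and Definitions.** We write $\partial=d/dt$ and $j=\sqrt{-1}$. The real polynomials of degree at most $k$ form the space $\mathcal P_k$, and the even ones form $\mathcal P_k^{\rm ev}$. A *measurement* is a continuous linear functional of $(y,u)\in C^\infty([0,T];\mathbb R^2)$, for some $T$. A *stable filter* has a transfer function $\sum_ks^k\int_0^\infty e^{-st}d\mu_k(t)$, where the sum is finite and the real measures $\mu_k$ satisfy $\int e^{\epsilon t}|d\mu_k|<\infty$ for some $\epsilon>0$. Hurwitz filters, delays, moving windows and differentiators are all included.

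Let $\mathcal B$ be a set of pairs $(y,u)$.

**Definition 1.** *An LRE of dimension $N$ for $\mathcal B$ is a family of measurements $w(t)=(w_0(t),\dots,w_N(t))$, $t\in\mathcal T$, such that:*

*(a) for every pair in $\mathcal B$ there is a constant real vector $c\ne0$ with $c^{\rm T}w(t)=0$ for all $t\in\mathcal T$;*

*(b) for at least one smooth pair there is no such $c$.*

The usual form $w_0=\varphi^{\rm T}\eta$, with $\varphi=(w_1,\dots,w_N)$, is the case $c_0=1$. The filters may be time-varying, and $c$ may depend on the whole trajectory in any way. Condition (b) excludes equations that all signals satisfy, such as one imposed at only $N$ instants.

**Definition 2.** *A time-invariant LRE of dimension $N$ for $\mathcal B$ consists of signals $w_i=P_i(\partial)y-Q_i(\partial)u$, $i=0,\dots,N$, where the $(P_i,Q_i)$ are linearly independent pairs of stable filters. For every pair in $\mathcal B$ there must be a constant real $c\neq0$ with $c^{\rm T}w(t)\to0$.*

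Definition 2 admits the decaying terms that are neglected in [7], [8].

**Definition 3.** *A regressor $\varphi$ is finitely exciting (FE) on an interval if $\int\varphi\varphi^{\rm T}dt$ over that interval is positive definite.*

## II. Problem Statement

The plant is that of [8]:
$$\dot x=A(\theta)x+B(\theta)u+D(\theta)\delta,\qquad y=C^{\rm T}x. \tag{1}$$
Here $x\in\mathbb R^n$, the signals $u,y,\delta$ are scalar, and $\theta$ lies in an open set $D_\theta\subset\mathbb R^{n_\theta}$, $n_\theta\ge1$. Only $u$ and $y$ are measured.

**Assumption 1.** *For all $\theta\in D_\theta$ the pair $(C^{\rm T},A(\theta))$ is observable, and the relative degree from $\delta$ to $y$ is $n$.*

By the observer canonical form, (1) is then equivalent to
$$a_\theta(\partial)y=b_\theta(\partial)u+\psi_d(\theta)\delta,\qquad\psi_d(\theta)\neq0. \tag{2}$$
The polynomial $a_\theta$ is monic of degree $n$, and $\deg b_\theta\le m$ for a known $m<n$. Put $G_\theta=b_\theta/a_\theta$.

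**Assumption 2.** *The perturbation is $\delta=\delta_1+\dots+\delta_q$, where $\delta_i$ is a sinusoid of frequency $\omega_i$ with arbitrary amplitude and phase. The unknown vector $\omega$ lies in a known set $D_\omega\subset\{0<\omega_1<\dots<\omega_q\}$.*

Put $\gamma(s)=\prod_i(s^2+\omega_i^2)$. The frequencies are called *independent* if $D_\omega$ has nonempty interior.

**Assumption 3.** *The mappings $A,B$ are $C^1$, and at some $\theta^*\in D_\theta$ the functions $\partial G_\theta/\partial\theta_i$, $i=1,\dots,n_\theta$, are linearly independent.*

By the constant rank theorem, this independence holds whenever $G_\theta$ determines $\theta$ for almost all $\theta$. Assumption 3 implies $n_\theta\le n+m+1$. The plant is called *fully unknown* if $n_\theta=n+m+1$. The coefficients of $(a_\theta,b_\theta)$ then cover an open set.

A *trajectory* is a pair $(y,u)$ on $[0,\infty)$, with every derivative bounded, that satisfies (2) for some admissible $\theta$ and $\delta$. Let $\mathcal B$ be the set of trajectories.

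The goal is to find the least dimensions $N_{\rm all}$ and $N_{\rm ti}$ allowed by Definitions 1 and 2, respectively. Assumptions 1–3 are in force throughout.

## III. Main Result

We first construct the LREs and show that they suffice for state reconstruction. The lower bounds follow.

Let $\kappa$ be a smooth even function, supported in $[-\tau,\tau]$, whose Fourier transform $\hat\kappa$ is positive. An example is $e^{-t^2}(\chi*\chi)(t)$ with an even bump function $\chi$. The signals $y_k=\kappa^{(k)}*y$ and $u_k=\kappa^{(k)}*u$ are defined for $t\ge\tau$ and are available with delay $\tau$. For polynomials $P=\sum p_ks^k$ and $Q=\sum q_ks^k$, put
$$R_{P,Q}=\sum p_ky_k-\sum q_ku_k .$$
We often omit the index $\theta$. By (2), every polynomial $h$ satisfies
$$R_{ah,bh}=\psi_d\sum_{i=1}^q\hat\kappa(\omega_i)\,h(\partial)\delta_i . \tag{3}$$

Fix a center $t_c>\tau$ and consider three equations for the coefficients of $(P,Q)$:
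$$R_{P,Q}(t)=0,\qquad (P,Q)\in\mathcal P_{n+2q}\times\mathcal P_{m+2q}, \tag{4}$$
$$R_{P,Q}(t)=0,\qquad (P,Q)\in\mathcal P_{n+m+2q}\times\mathcal P^{\rm ev}_{2m+2q}, \tag{5}$$
$$R_{P,Q}(t_c+t)+R_{P,Q}(t_c-t)=0,\qquad (P,Q)\in\mathcal P_{n+q}\times\mathcal P_{m+q}. \tag{6}$$
In (6), $0\le t\le t_c-\tau$. Equation (4) is the classical one. Equation (5) uses a longer common factor, which makes $Q$ even. Equation (6) only makes each harmonic odd about $t_c$. This imposes one real condition per frequency, whereas annihilating the harmonic imposes two.

**Proposition 1.** *Equations (4), (5) and (6) are LREs of dimensions*
$$(n+m+1)+4q,\qquad (n+m+1)+3q+m,\qquad (n+m+1)+2q,$$
*respectively. After a delay by $\tau$, (4) and (5) are also time-invariant LREs.*

To obtain the usual form, we take as regressand the signal that multiplies the top coefficient of $P$.

**Proposition 2.** *Let $a,b$ be coprime, let $\deg b=m$, and let all $\delta_i\neq0$. For (5), let $b(s)$ and $b(-s)$ be coprime. For (6), let the Wronskian of $\delta_1,\dots,\delta_q$ be nonzero at $t_c$, which excludes only isolated centers. Then the LRE holds in the form $w_0=\varphi^{\rm T}\eta$. Moreover, $\varphi$ is FE on every interval, for every $x(0)$, under the input*
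$$u=\sum_{l=1}^{L}\big[\cos\nu_l(t-t_c)+\sin\nu_{L+l}(t-t_c)\big],\qquad L=2n+q, \tag{7}$$
*where the $\nu_l>0$ are distinct and $a(j\nu_l)\gamma(j\nu_l)\ne0$.*

*Both propositions are proved in Part A of the Supplementary Material.*

These LREs yield an observer of the physical state. Let the plant, the perturbation and the center be as in Proposition 2, and let $u$ be any bounded input that makes $\varphi$ FE. Suppose, as in [8], that $\theta$ is a known function of $(a,b)$.

1. At the end of the excitation interval, $\eta=(\int\varphi\varphi^{\rm T})^{-1}\int\varphi w_0$ is known exactly.
2. Reducing $Q/P$ to lowest terms gives $(a,b)$, and hence $\theta$.
3. By (3), $\gamma$ is the only monic even polynomial of degree $2q$ with $R_{a\gamma,b\gamma}=0$. This is a linear system with $q$ unknowns. For (4) and (5), $\gamma$ can also be read off from $P$.
4. The plant augmented by the exosystem is observable, because $u=y=0$ forces $\delta=0$ by (2), and then $x=0$. A Luenberger observer for it makes $\hat x-x$ vanish exponentially.

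The first lower bound holds for every physical parametrization.

**Theorem 1.** *If the frequencies are independent, then*
$$n_\theta+2q\le N_{\rm all}\le(n+m+1)+2q .$$
*In particular, $N_{\rm all}=n_\theta+2q$ for a fully unknown plant.*

*The proof is given in Part B.*

The model has $n_\theta+q$ unknown coefficients, so linear filtering always leaves at least $q$ superfluous parameters. The analysis of time-invariant filters rests on the following algebraic condition.

**Lemma.** *Let $E$ be the real span of the $N+1$ pairs $(P_i,Q_i)$ of a time-invariant LRE. For all $\theta\in D_\theta$ and $\omega\in D_\omega$, the space $E$ contains a nonzero pair with*
$$a_\theta Q=b_\theta P,\qquad P(j\omega_i)=Q(j\omega_i)=0,\quad i=1,\dots,q. \tag{8}$$

**Theorem 2.** *Let the plant be fully unknown. Suppose that $D_\omega$ contains $\lambda(r_1,\dots,r_q)$ for some fixed $0<r_1<\dots<r_q$ and all $\lambda$ in an open interval. Then*
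$$N_{\rm ti}=n_\theta+3q+\min\{q,m\}.$$

*The lemma and the theorem are proved in Part C.*

Thus the classical LRE (4) is optimal among time-invariant ones exactly when $q\le m$, and (5) is optimal when $q\ge m$. The theorem covers independent frequencies. It also covers $q$ harmonics of a single unknown fundamental, so knowing that the perturbation is periodic saves nothing.

For a structured plant, the cost of a frequency depends on one geometric property. Call the parametrization *circular* if, for any four distinct transfer functions of the family, the cross ratio
$$\frac{(G_1-G_3)(G_2-G_4)}{(G_1-G_4)(G_2-G_3)} \tag{9}$$
is an even function of $s$. Equivalently, (9) is real on the imaginary axis, so the four points $G_i(j\nu)$ lie on a circle or a line. Families of odd transfer functions, such as lossless ones, are circular.

**Theorem 3.** *Let the frequencies be independent. Put $k_*=2$ if the parametrization is circular and $k_*=3$ otherwise. Then*
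$$n_\theta+k_*q\le N_{\rm ti}\le6n+k_*q .$$

*The proof is given in Part D.*

**Remark 1.** The parameters of (6) depend on the phases of the harmonics. Some dependence on the trajectory is necessary to go below $N_{\rm ti}$. Indeed, suppose that $c$ in Definition 1 depends only on $(\theta,\omega)$. By (b), there are instants $t_0,\dots,t_N$ such that no $c\ne0$ makes all the functionals $c^{\rm T}w(t_k)$ zero. Apply the $w(t_k)$ on disjoint sliding windows and add the results. Shifts of trajectories are trajectories with the same $(\theta,\omega)$, so this gives a time-invariant LRE of dimension $N$.

**Remark 2.** Footnote 2 of [8] leaves open whether the regressor $\overline\varphi_e$ always has two equal entries. It does. In the notation of [8], let $\Lambda_K,\Lambda_f$ be the characteristic polynomials of $A_K,A_f$. Then
$$C_0^{\rm T}(sI-A_K)^{-1}=\frac{(s^{n-1},\dots,1)}{\Lambda_K},\qquad(sI-A_f)^{-1}e_n=\frac{(1,\dots,s^{n-1})^{\rm T}}{\Lambda_f}.$$
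Put $\bar y_k=s^ky/(\Lambda_K\Lambda_f)$. The filter states of [8] satisfy $F_i=\bar y_{n+i-1}$, $N_{il}=\bar y_{n+i-l-1}$ and $(\Omega^{\rm T}C_0+N^{\rm T}f)_l=\bar y_{2n-l}$. The last two formulas have identical counterparts for $u$. Hence entries $l$ and $3n+1-l$ coincide for every $l\le n$, and the $3n+2n^2$ entries come from only $4n$ different filters.

## IV. Numerical Examples

All values below are computed exactly. The example of [8] is
$$\dot x=\begin{bmatrix}0&\theta_1+\theta_2&0\\-\theta_2&0&\theta_2\\0&-\theta_3&0\end{bmatrix}x+\begin{bmatrix}0\\0\\\theta_3\end{bmatrix}u+\begin{bmatrix}\theta_1\theta_2\\0\\0\end{bmatrix}\delta,\qquad y=x_3, \tag{10}$$
where we take $\theta_1\theta_2\theta_3\neq0$ and independent frequencies. With $\mu=\theta_2(\theta_1+\theta_2)$,
$$a=s(s^2+\mu+\theta_2\theta_3),\qquad b=\theta_3(s^2+\mu),\qquad \frac1G=\frac{s}{\theta_3}+\frac{\theta_2s}{s^2+\mu}.$$
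The last formula gives Assumption 3. Since $a\gamma$ is odd and $b\gamma$ is even, (4) reduces to $3+2q$ parameters. Theorems 1 and 3 then give $N_{\rm all}=N_{\rm ti}=3+2q$. For $q=1$, this shows that the five-parameter LRE of [8] is optimal.

Now add unknown damping by subtracting ${\rm diag}\{\theta_4,\theta_5,\theta_6\}$ from the state matrix of (10). Then
$$G=\frac{\theta_3}{s+\theta_6+\dfrac{\theta_2\theta_3}{s+\theta_5+\mu/(s+\theta_4)}} .$$
For $\mu\ne0$ the Euclidean algorithm recovers all six parameters rationally. The plant is therefore fully unknown, with $n=3$ and $m=2$.

| Number of frequencies $q$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Classical LRE (4) | 10 | 14 | 26 | 46 |
| $N_{\rm ti}$ | 10 | 14 | 23 | 38 |
| $N_{\rm all}$ | 8 | 10 | 16 | 26 |

The smallest instance of (6) is $\dot y+a_0y=b_0u+\sin(\omega t+\vartheta)$. Write $\check y_k(t)=y_k(t_c+t)+y_k(t_c-t)$, and similarly for $u$. With $h_0=-\omega\cot(\omega t_c+\vartheta)$,
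$$\check y_2=-(a_0+h_0)\check y_1-a_0h_0\check y_0+b_0\check u_1+b_0h_0\check u_0 .$$
This LRE has four parameters, while every time-invariant one needs five.

## V. Conclusion

For a fully unknown plant and $q$ independent unknown frequencies, the least LRE dimension is $n_\theta+3q+\min\{q,m\}$ with stable time-invariant filters and $n_\theta+2q$ with arbitrary linear filters. The second number bounds the reduction postulated in [8] for every physical parametrization that satisfies Assumptions 1–3, and the example of [8] attains it.

The bounds concern the linear filtering stage of an observer. They do not restrict later nonlinear operations such as mixing, or the averaging methods of [4], [5]. The reflected LRE requires stored past data and a separate step to recover the frequencies. Sensitivity to measurement noise has not been studied here.

## Supplementary Material

### A. Proofs of Propositions 1 and 2

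*Proposition 1.* We take $(P,Q)=(ah,bh)$ and use (3). For (4), let $h=\gamma$. For (5), let $h=b(-s)\gamma(s)$, or $h=\gamma$ if $b=0$. For (6), formula (3) gives
$$R_{ah,bh}(t_c+t)+R_{ah,bh}(t_c-t)=2\psi_d\sum_i\hat\kappa(\omega_i)\,\big(h(\partial)\delta_i\big)(t_c)\cos\omega_it . \tag{11}$$
The $q$ real linear conditions
$$\big(h(\partial)\delta_i\big)(t_c)=0,\qquad i=1,\dots,q, \tag{12}$$
have a nonzero solution $h\in\mathcal P_q$. This proves (a) of Definition 1.

For (b), let $y$ and $u$ be multisines of the form (7) with disjoint sets of frequencies. In (4) and (5), each of $P,Q$ must then have $4L$ roots. In (6), the cosines give $2L$ roots of the even parts of $P,Q$, and the sines give $2L$ roots of the odd parts. In every case the number of roots exceeds the degree, so $P=Q=0$.

The dimension of each LRE is that of the corresponding space of pairs minus one. ∎

*Proposition 2.* The $\delta_i$ are analytic and linearly independent, so their Wronskian has isolated zeros. If it is nonzero at $t_c$, then (12) has a unique solution up to scale, and this solution has degree exactly $q$. In all three cases $ah$ therefore has the top degree, which gives the usual form.

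Under (7), $y$ is the sum of the steady-state response at the frequencies $\nu_l$ and an exponential polynomial whose exponents are roots of $a\gamma$. Let $(P,Q)$ satisfy the LRE on an interval. The exponents $\pm j\nu_l$ differ from these roots and from their negatives. Hence the component at each $\nu_l$ vanishes separately.

In (4) and (5), this gives $4L$ roots of $Pb-Qa$, whose degree is at most $n+2m+2q$. In (6), the real part of $(PG-Q)(j\nu_l)$ vanishes for $l\le L$, and the imaginary part vanishes for $l>L$. After multiplication by $|a(j\nu_l)|^2$, this gives $2L$ roots of both the even and the odd part of $(Pb-Qa)(s)\,a(-s)$. That polynomial has degree at most $2n+m+q<2L$.

Thus $Pb=Qa$ in all cases. By coprimeness, $(P,Q)=(a\tilde h,b\tilde h)$ for a polynomial $\tilde h$.

- In (4), formula (3) forces $\gamma\mid\tilde h$. Since $\deg\tilde h\le2q$, the polynomial $\tilde h$ is proportional to $\gamma$.
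- In (5), likewise $\tilde h=\gamma g$, with $\deg g\le m$ and $b(s)g(s)=b(-s)g(-s)$. Hence $b(-s)$ divides $g$, and the two are proportional.
- In (6), formula (11) forces (12).

So the linear relations among $w_0,\dots,w_N$ form a line, and every nonzero one involves $w_0$. The entries of $\varphi$ are therefore linearly independent on the interval, which is FE. ∎

### B. Proof of Theorem 1

The upper bound is given by (6). For the lower bound, write $p=n_\theta$. All multilinear forms below are built from finitely many measurements and are extended to complex signals. We use the following fact.

**(D)** *Suppose that a $k$-linear form vanishes at $(v_1e^{s_1t},\dots,v_ke^{s_kt})$ for all $v_i\in\mathbb C^2$ and all $s$ in a nonempty open subset of $\mathbb R^k$. Then the form is zero.*

Indeed, the value is an entire function of $s$, so it vanishes identically. Differentiation at $s=0$ shows that the form vanishes on polynomials, which are dense in $C^\infty[0,T]$.

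The trajectories with given $(\theta,\omega)$ form a linear space. Let $\mathcal B(\theta,\omega)$ be its complexification. By (2), it contains
$$\big(b_\theta(s),a_\theta(s)\big)e^{st}\quad({\rm Re}\,s\le0)\qquad\text{and}\qquad ve^{j\omega_it}\quad(v\in\mathbb C^2). \tag{13}$$

*Step 1: a polynomial that vanishes on trajectories.* Suppose that an LRE has $N+1\le p+2q$. By (b), there are instants $t_0,\dots,t_N$ such that $F=\det[w_i(t_k)]$ is not identically zero as a function of $(y,u)$. By (a), $F$ vanishes on every trajectory.

After multiplication by a power of a nonzero measurement, $F$ is a nonzero homogeneous polynomial of degree exactly $p+2q$. Let $f$ be its symmetric multilinear form. By polarization, $f$ vanishes whenever all its arguments lie in one space $\mathcal B(\theta,\omega)$. We show that $f=0$, which is a contradiction.

*Step 2: two plants.* Let $G_\theta\ne G_{\theta'}$. Let $g$ be a symmetric $(2q+1)$-linear form that vanishes on $\mathcal B(\theta,\omega)$ and on $\mathcal B(\theta',\omega)$ for every $\omega\in D_\omega$. We claim that $g=0$.

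The vectors $v(s)=(b_\theta,a_\theta)(s)$ and $v'(s)=(b_{\theta'},a_{\theta'})(s)$ form a basis of $\mathbb C^2$ for all but finitely many $s$. By (D), it suffices to show that $g$ vanishes when each argument is $v(s_i)e^{s_it}$ or $v'(s_i)e^{s_it}$.

One of the two types, say $v'$, occurs $l\le q$ times. Give those arguments the exponents $j\omega_1,\dots,j\omega_l$, with $\omega$ in the interior of $D_\omega$. Give the others arbitrary imaginary exponents. By (13), all arguments lie in $\mathcal B(\theta,\omega)$, so the value is zero. This value is entire in $s$ and vanishes on an open subset of $(j\mathbb R)^{2q+1}$. It therefore vanishes identically, which proves the claim.

*Step 3: interpolation.* By Assumption 3, there are negative numbers $s_1^*,\dots,s_p^*$, not roots of $a_{\theta^*}$, such that $\det[\partial G_\theta(s_i^*)/\partial\theta_k]\ne0$ at $\theta^*$. The map
$$(s,\theta)\mapsto\big(s,G_\theta(s_1),\dots,G_\theta(s_p)\big)$$
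is a local diffeomorphism there, so its image contains a box. Hence, for all $(s_i,\zeta_i)_{i<p}$ in an open box, there are $\theta,\theta'$ with
$$G_\theta(s_i)=G_{\theta'}(s_i)=\zeta_i\quad(i<p),\qquad G_\theta\ne G_{\theta'} .$$
The signals $z_i=(\zeta_i,1)e^{s_it}$ belong to both $\mathcal B(\theta,\omega)$ and $\mathcal B(\theta',\omega)$ for every $\omega$. The form $f(z_1,\dots,z_{p-1},\cdot,\dots,\cdot)$ has $2q+1$ free arguments, so it is zero by Step 2.

As $\zeta_i$ ranges over an interval, the vectors $(\zeta_i,1)$ span $\mathbb C^2$. Applying (D) to the first $p-1$ arguments gives $f=0$. ∎

### C. Proofs of the Lemma and Theorem 2

All functions in $E$ are holomorphic in a common half-plane ${\rm Re}\,s>-\epsilon_0$ and are real on the real axis.

*Lemma.* Fix $\theta$ and $\omega$. The functions $Pb-Qa$, $(P,Q)\in E$, form a finite-dimensional space. So there are finitely many positive $\nu_l\notin\{\omega_1,\dots,\omega_q\}$ such that only the zero function of this space vanishes at all $j\nu_l$.

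Let $G=\bar b/\bar a$ in lowest terms. Choose $(Y_i,U_i)\in\mathbb C^2$ with $\bar a(j\omega_i)Y_i\neq\bar b(j\omega_i)U_i$. By (13),
$$(y,u)={\rm Re}\Big[\sum_l\big(b(j\nu_l),a(j\nu_l)\big)e^{j\nu_lt}+\sum_i(Y_i,U_i)e^{j\omega_it}\Big]$$
is a trajectory. Some nonzero $(P,Q)\in E$ therefore satisfies $P(\partial)y-Q(\partial)u\to0$.

Every steady-state amplitude must vanish. The frequencies $\nu_l$ give $aQ=bP$, and hence $\bar aQ=\bar bP$. The frequency $\omega_i$ gives $P(j\omega_i)Y_i=Q(j\omega_i)U_i$. These are two independent linear equations for $(P,Q)(j\omega_i)$, so this vector is zero. ∎

*Theorem 2.* The upper bound is given by (4) and (5). For the lower bound, let $E$ be as in the Lemma.

*Step 1: extension to all plants and scales.* For $(a,b)\in\mathcal P_n\times\mathcal P_m$ and $\lambda\in\mathbb R$, consider (8) with $\omega=\lambda r$. Express $aQ=bP$ through Taylor coefficients at $0$, and split the other conditions into real and imaginary parts. The result is an infinite real linear system with $N+1$ unknowns, whose coefficients are analytic in $(a,b,\lambda)$.

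The plant is fully unknown and (8) is invariant under scaling of $(a,b)$. So all minors of order $N+1$ vanish on an open set, and hence everywhere. Thus (8) has a nonzero solution in $E$ for every $(a,b,\lambda)$.

*Step 2: degeneration to monomials.* By Gaussian elimination, $E$ has a basis consisting of pairs $(\Pi_i,\Theta_i)$, $i\in I$, and $(0,S_k)$, $k\in J$, with
$$\Pi_i=s^i+O(s^{i+1}),\qquad S_k=s^k+O(s^{k+1}).$$
Here $I,J$ are sets of nonnegative integers and $|I|+|J|=N+1$. Fix $M>\max I$ and a pair $(a,b)$.

Apply Step 1 to $\big(a(s/\epsilon),\ \epsilon^{-M}b(s/\epsilon),\ \lambda=\epsilon\big)$, and call the solution $(P,Q)$. The rescaled pair
$$(P^\epsilon,Q^\epsilon)=\big(P(\epsilon s),\ \epsilon^MQ(\epsilon s)\big)$$
satisfies $aQ^\epsilon=bP^\epsilon$ and vanishes at all $jr_i$. It is a nontrivial combination of the pairs
$$\epsilon^{-i}\big(\Pi_i(\epsilon s),\ \epsilon^M\Theta_i(\epsilon s)\big),\qquad\big(0,\ \epsilon^{-k}S_k(\epsilon s)\big).$$
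As $\epsilon\downarrow0$, these converge to $(s^i,0)$ and $(0,s^k)$ uniformly on compact subsets of $\mathbb C$. Normalize the coefficient vector to unit length and pass to a convergent subsequence.

Let $g=\prod_i(s^2+r_i^2)$. Let $X$ and $Y$ be the spaces of multiples of $g$ in ${\rm span}\{s^i:i\in I\}$ and ${\rm span}\{s^k:k\in J\}$, respectively. The limit shows that
$$\text{for every }(a,b)\text{ there is a nonzero }(P,Q)\in X\times Y\text{ with }aQ=bP. \tag{14}$$

*Step 3: the cost of the frequencies.* Since $g$ is even, each of $X,Y$ is the direct sum of its even and odd parts. Let $\ell$ be the number of nonzero spaces among these four parts.

A nonzero even or odd polynomial with at most $q$ monomials cannot vanish at all of $jr_1,\dots,jr_q$. This is Descartes' rule of signs after the substitution $s=j\nu$. So a parity class of $I$ or $J$ with $k$ elements contributes a part of dimension at most $\max\{k-q,0\}$. Therefore
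$$N+1\ge\dim X+\dim Y+\ell q. \tag{15}$$

*Step 4: the cost of the plant.* We use a counting fact. Suppose that, for every point of a nonempty open subset of $\mathbb R^d$, a space $Z$ of polynomials contains a nonzero element vanishing at its $d$ coordinates. Then $\dim Z\ge d+1$. Otherwise a basis $z_1,\dots,z_k$ with $k\le d$ would give a nonzero polynomial $\det[z_i(s_l)]_{i,l\le k}$ vanishing on an open set.

Take $a=\prod_{i=1}^n(s-\alpha_i)$ and $b=\prod_{k=1}^m(s-\beta_k)$, with all roots positive and distinct. In (14), $(P,Q)=(ah,bh)$ for a nonzero polynomial $h$. Hence
$$\dim X\ge n+1,\qquad\dim Y\ge m+1 .$$
If $\ell=4$, then (15) gives $N\ge n+m+1+4q$.

Otherwise $X$ or $Y$ consists of polynomials of a single parity. This cannot hold for both, since $Q/P=b/a$ has a pole at $\alpha_1$ and none at $-\alpha_1$. So $\ell=3$, and there are two cases.

- If $Y$ has a single parity, then $bh$ also vanishes at each $-\beta_k$, and so does $h$. Thus $P$ vanishes at all $\alpha_i$ and $-\beta_k$, and $\dim X\ge n+m+1$. Now (15) gives $N\ge(n+m+1)+3q+m$.
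- If $X$ has a single parity, the same argument gives $\dim Y\ge n+m+1$. Hence $N\ge(n+m+1)+3q+n$.

Since $m<n$ and $n_\theta=n+m+1$, the theorem follows. ∎

### D. Proof of Theorem 3

Write $[v,v']$ for the determinant of two pairs.

*Lower bound.* Let $I_1\times\dots\times I_q\subset D_\omega$ be an open box. Call a subspace $E'\subset E$ *$l$-admissible* if, for all $\theta$ and all $\omega_i\in I_i$, $i\le l$, it contains a nonzero pair that satisfies $a_\theta Q=b_\theta P$ and vanishes at $j\omega_1,\dots,j\omega_l$. By the Lemma, $E$ is $q$-admissible.

Let $E'$ be $l$-admissible with $l\ge1$. If $k_*=2$, choose two distinct transfer functions $G_i$ of the family. If $k_*=3$, choose four for which (9) is not even. Take nonzero pairs $(\Pi_i,G_i\Pi_i)\in E'$.

For all $\nu\in I_l$ outside a discrete set, $\Pi_i(j\nu)\ne0$, the numbers $G_i(j\nu)$ are finite and distinct, and for $k_*=3$ their cross ratio is not real. Fix such a $\nu$, and let $e_i\in\mathbb C^2$ be the values of the chosen pairs at $j\nu$.

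Evaluation at $j\nu$ is a real-linear map $E'\to\mathbb C^2$. Its rank is at least two, since $[e_1,e_2]\ne0$. Suppose that $k_*=3$ and the rank is two. Then $e_3,e_4$ are real combinations of $e_1,e_2$, so the cross ratio
$$\frac{[e_1,e_3][e_2,e_4]}{[e_1,e_4][e_2,e_3]}$$
is real, a contradiction. Hence the rank is at least $k_*$. The kernel is $(l-1)$-admissible. After $q$ steps we obtain a $0$-admissible space $E_0$ with
$$N+1\ge\dim E_0+k_*q .$$

It remains to show that $\dim E_0\ge n_\theta+1$. By Assumption 3, there are positive $s_1,\dots,s_{n_\theta}$, not roots of $a_{\theta^*}$, such that the vectors $(G_\theta(s_i))_i$ cover an open subset of $\mathbb R^{n_\theta}$ as $\theta$ varies near $\theta^*$.

Each such vector equals $\big(Q^{(k_i)}(s_i)/P^{(k_i)}(s_i)\big)_i$ for some nonzero $(P,Q)\in E_0$, where $k_i$ is the order of vanishing of $P$ at $s_i$. For fixed $(k_i)$, this expression is a smooth map on an open subset of the projective space of $E_0$. Countably many such images cover an open set. Therefore $\dim E_0-1\ge n_\theta$.

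*Upper bound.* By (3), it suffices to find a space of polynomial pairs that contains, for every $(\theta,\omega)$, a nonzero pair $(ah,bh)$ with $\gamma\mid h$.

For any parametrization, $h=a(-s)\gamma(s)$ gives a pair in $\mathcal P^{\rm ev}_{2n+2q}\times\mathcal P_{n+m+2q}$. Hence $N_{\rm ti}\le3n+3q$.

Now let the parametrization be circular. Fix pairs $v_i=(a_i,b_i)$, $i=1,2,3$, of the family with distinct transfer functions. Put $f_1=[v_3,v_2]v_1$ and $f_2=[v_1,v_3]v_2$. For $v=(a,b)$, Cramer's rule gives
$$[v_1,v_2]\,v=\frac{[v,v_2]}{[v_3,v_2]}f_1+\frac{[v_1,v]}{[v_1,v_3]}f_2 .$$
The ratio of the two coefficients is the cross ratio (9) with $G_4=b/a$, or one of $\infty,0,1$ if $b/a$ is among $G_1,G_2,G_3$. In lowest terms it is $\alpha/\beta$ with $\alpha,\beta\in\mathcal P^{\rm ev}_{4n-2}$.

The nonzero polynomial pair $(\tilde P,\tilde Q)=\alpha f_1+\beta f_2$ satisfies $a\tilde Q=b\tilde P$. Therefore
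$$\gamma(s)a(s)a(-s)\,(\tilde P,\tilde Q)=(ah,bh),\qquad h=\gamma(s)a(-s)\tilde P(s).$$
This pair lies in the fixed space $\mathcal P^{\rm ev}_{6n-2+2q}f_1+\mathcal P^{\rm ev}_{6n-2+2q}f_2$, which has dimension $6n+2q$. ∎
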